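# A conjugate gradient method with a secant restart test and global accelerated rates for convex functions with regular Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Secant conditions were introduced into conjugate gradient methods so that the speed of the linear method would carry over to nonlinear functions. The global theory of these methods, however, shows no advantage over steepest descent.

We prove such an advantage for a two-term method. It uses the Dai–Yuan parameter, restarts by a test built from secant pairs and at the end of adaptively chosen epochs, and takes strong Wolfe steps whose tolerance tightens as the epochs lengthen. It needs no problem constants and generates sufficient descent directions.

Let $f$ be convex with an $L$-Lipschitz gradient and a bounded initial level set, lying within distance $R$ of the solution set. If $f$ is quasi-self-concordant with constant $M$, as in logistic regression, the error after $k$ iterations is $O(LR^2(1+MR)/k^2)$ from any starting point. If $f$ is also strongly convex with condition number $\kappa$, then $O(\sqrt{\kappa(1+MR)}\log(1/\varepsilon))$ iterations reduce the error by the factor $\varepsilon$. If the Hessian is Lipschitz continuous instead, the error is $O(k^{-4/3})$.

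**Keywords:** unconstrained optimization, conjugate gradient method, secant condition, restart, quasi-self-concordance, global complexity.

**Mathematics Subject Classification:** 90C25, 90C30, 90C06

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and $g=\nabla f$. A conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.3}$$

with $g_k=g(x_k)$ and a step size $\alpha_k$ found by a line search. Put $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Two classical parameters are those of Hestenes and Stiefel [13] and of Dai and Yuan [5]:

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

Dai and Liao [4] derived $\beta_k$ from the secant condition in order to use curvature information. Hager and Zhang [11] found a correction term that guarantees sufficient descent. Narushima and Yabe [18] joined these ideas for a general secant condition, including the modified condition of Zhang, Deng and Chen [24] and the multi-step conditions of Ford and Moghrabi [8]. They proved global convergence, without a rate.

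The aim behind this work is speed. On a quadratic with condition number $\kappa$, the linear conjugate gradient method reduces the error by a fixed factor in $O(\sqrt\kappa)$ iterations, while steepest descent needs order $\kappa$. Does a method (1.2)–(1.3) with Wolfe steps keep this advantage on nonquadratic functions, from an arbitrary starting point?

The known global results for such methods are discouraging. Nemirovsky and Yudin [19] showed that classical formulas are not accelerated on smooth strongly convex functions. Das Gupta, Freund, Sun and Taylor [6] obtained nonasymptotic bounds for the Fletcher–Reeves and Polak–Ribière methods with exact line search, and these do not improve on steepest descent. Kuruzov, Dorofeev and Gasnikov [16] proved that even exact minimization over the plane spanned by $g_k$ and $s_{k-1}$ can require order $\kappa\log(1/\varepsilon)$ iterations.

Positive results are either local, such as Cohen's $n$-step quadratic convergence [3], or concern other iterations. Karimi and Vavasis add subspace minimizations [14] or switch to Nesterov's method [15, 20]. The accelerated methods of [16] minimize over larger subspaces. For the heavy-ball method, which has no line search, He and Zhang [12] obtain $O(k^{-3/2})$ with random coefficients. Limits of that method are proved in [9, 17], and its acceleration beyond quadratics is examined in [25].

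A secant condition describes the Hessian only if the Hessian changes little over a step. We show that a regularity assumption of this kind is enough for global acceleration. For convex functions with a Lipschitz gradient and a bounded level set, one algorithm has all of the following guarantees.

- If $f$ is quasi-self-concordant [2, 7], the error is $O(LR^2(1+MR)/k^2)$. Under quadratic growth, $O(\sqrt{\kappa(1+MR)}\log(1/\varepsilon))$ iterations suffice. For bounded $MR$ these are the orders of the linear method.
- If the Hessian is Lipschitz continuous, the error is $O(k^{-4/3})$.
- With no assumption on the Hessian, the steepest descent bounds hold up to a constant.

The line search may also be allowed an additional relative error $\sigma$. Under quadratic growth this adds $O(\sigma\kappa\log(1/\varepsilon))$ iterations, so errors of order $\kappa^{-1/2}$ are harmless.

To our knowledge, no global bound of accelerated order has been published for a method (1.2)–(1.3) with Wolfe steps on such a class. The proof rests on an exact identity for the loss of orthogonality between successive gradients. Besides line search error, its only source is the failure of two consecutive secant conditions to be compatible with one symmetric matrix.

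Section 2 gives the method and this identity. Section 3 proves the complexity bounds. Section 4 treats examples and the cost of the line search.

## 2 A conjugate gradient method with a secant restart test

Section 2.1 collects the secant quantities that we need. Section 2.2 defines the method and shows what can cause a restart.

### 2.1 Quantities attached to the secant conditions

The secant condition is $Bs_k=y_k$. The modified secant condition of [24] corrects $y_k$ by means of

$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{2.1}$$

Multi-step conditions [8] combine two consecutive pairs $(s,y)$. One symmetric matrix can satisfy the secant conditions of both pairs only if

$$A_k=s_{k-1}^Ty_k-s_k^Ty_{k-1} \tag{2.2}$$

is zero (see Schnabel [23]). Both $\theta_k$ and $A_k$ vanish when $f$ is quadratic.

We also use the curvature estimate

$$L_k=\max_{j\le k}\frac{\|y_j\|^2}{s_j^Ty_j}. \tag{2.3}$$

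If $f$ is convex and $g$ is $L$-Lipschitz, then $L_k\le L$ [20, Theorem 2.1.5].

The following abbreviations are used throughout:

$$q_k=-g_k^Td_k,\quad a_k=-g_k^Ts_k,\quad b_k=s_k^Ty_k,\quad \delta_k=f_k-f_{k+1},\quad e_k=-\frac{g_{k+1}^Ts_k}{a_k}.$$

Thus $e_k$ is the relative error of the line search, $b_k=(1-e_k)a_k$, and $\theta_k=6\delta_k-3(1+e_k)a_k$.

### 2.2 Proposed method

The step size must satisfy the strong Wolfe conditions

$$\delta_k\ge \tfrac15a_k,\qquad |e_k|\le\tfrac14, \tag{2.4}$$

and, for a tolerance $\tau>0$,

$$|e_k|\le\tau+|\theta_k|/a_k. \tag{2.5}$$

Condition (2.5) asks for high accuracy only when $f$ looks quadratic along the step. The parameter is

$$\beta_{k+1}=\begin{cases}0,&\text{if } g_{k+1}^Tg_k>L_k\,s_k^Ty_k,\\ \beta_{k+1}^{DY},&\text{otherwise.}\end{cases} \tag{2.6}$$

In the first case we say that the test *fires* at iteration $k$.

Powell's restart test [22] compares $|g_{k+1}^Tg_k|$ with $\|g_{k+1}\|^2$. Neumaier, Kimiaei and Azmi [21] restart when $y_k$ is small relative to the gradient. The scale $L_ks_k^Ty_k$ in (2.6) is chosen so that restarts can be counted.

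Iterations are grouped into *epochs*, each starting with a steepest descent step. The doubling rule for their lengths follows the restart scheme of Alamo, Krupa and Limon [1].

**Algorithm 2.1.**

**Step 0.** Choose $x_0$ and $\sigma\ge0$; the choice $\sigma=0$ is allowed. Set $k=i=0$ and $n_0=n_1=1$.

**Step 1.** Begin epoch $i$: set $d_k=-g_k$ and $\tau=\sigma+1/n_i$.

**Step 2.** Stop if $g_k=0$. Otherwise find $\alpha_k>0$ satisfying (2.4) and (2.5), and compute $x_{k+1}$ and $L_k$.

**Step 3.** If the epoch has had fewer than $n_i$ iterations, compute $d_{k+1}$ by (1.3) and (2.6), increase $k$ by one, and go to Step 2.

**Step 4.** Let $\Delta_i$ be the decrease of $f$ during epoch $i$. If $i\ge1$, set $n_{i+1}=2n_i$ when $\Delta_i>\Delta_{i-1}/2$, and $n_{i+1}=n_i$ otherwise. Increase $k$ and $i$ by one and go to Step 1.

We assume that $g_k\ne0$ for all $k$. A *cycle* is a maximal run of iterations $l,l+1,\dots,r$ that begins with a restart $d_l=-g_l$ and then uses $\beta^{DY}$. Within a cycle, put

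$$p_k=\frac{d_k}{q_k},\qquad U_k=\sum_{j=l}^k\frac1{q_j}.$$

Then $s_k=a_kp_k$, $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=-e_k$. In formulas for that cycle we read $p_{l-1}$ and $e_{l-1}$ as zero.

**Lemma 2.1.** *If $f$ is continuously differentiable and bounded below, then Algorithm 2.1 is well defined, and*

$$\tfrac45\|g_k\|^2\le q_k\le\tfrac43\|g_k\|^2,\qquad \tfrac34a_k\le b_k\le\tfrac54a_k. \tag{2.7}$$

*In particular, the sufficient descent condition holds. In each cycle,*

$$p_k=p_{k-1}-\frac{g_k}{q_k},\qquad \tfrac34U_k\le\|p_k\|^2\le\tfrac54U_k. \tag{2.8}$$

*Proof.* Suppose $q_k>0$, and let $\varphi(\alpha)=f(x_k+\alpha d_k)$. Let $\bar\alpha$ be the least positive solution of $\varphi(\alpha)=\varphi(0)-\alpha q_k/5$. Any zero of $\varphi'$ in $(0,\bar\alpha]$ is an acceptable step. If there is none, the step $\bar\alpha$ gives $0<e_k\le1/5$ and $\theta_k\le-a_k$, so it is acceptable.

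If $\beta_k=\beta_k^{DY}$, then

$$q_k=\|g_k\|^2+\beta_ke_{k-1}q_{k-1}=\frac{\|g_k\|^2}{1-e_{k-1}},\qquad \beta_k=\frac{q_k}{q_{k-1}}.$$

By induction this proves (2.7) and the recurrence in (2.8). Squaring the recurrence gives $\|p_k\|^2=\|p_{k-1}\|^2+(1+e_{k-1})/q_k$, and summation completes the proof. □

Define the *defect* of iteration $k$ by

$$\omega_k=2|e_k|+\frac{|A_k|}{\max\{a_{k-1},a_k\}}, \tag{2.9}$$

where the second term is omitted at the first iteration of a cycle. The next lemma says that the test cannot fire until a fixed amount of defect has accumulated. This amount depends neither on the conditioning nor on the length of the cycle.

**Lemma 2.2.** *If the test fires at the last iteration of the cycle $l,\dots,r$, then $\sum_{k=l}^r\omega_k\ge1/7$.*

*Proof.* Put $J_k=g_{k+1}^Tg_k/a_k$. By (2.8), $g_k=q_k(p_{k-1}-p_k)$. Taking the inner product with $g_{k+1}$ gives

$$g_{k+1}^Tg_k=q_k\,(y_k^Tp_{k-1}+e_k-e_{k-1}).$$

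For $k>l$, taking the inner product with $g_{k-1}=g_k-y_{k-1}$ gives

$$g_k^Tg_{k-1}=q_k\,y_{k-1}^Tp_k.$$

Hence $J_l=q_le_l/a_l$, and

$$J_k-J_{k-1}=\frac{q_k}{a_ka_{k-1}}A_k+\frac{q_k}{a_k}(e_k-e_{k-1})\qquad(l<k\le r). \tag{2.10}$$

We bound the coefficients in (2.10) in terms of $J=J_r$. Since the test fires at $r$, we have $Ja_r>L_rb_r$, and so $J>\frac34L_r>0$. For $l\le k<r$ the test does not fire, and therefore

$$\|g_k\|^2+\|g_{k+1}\|^2=\|y_k\|^2+2g_{k+1}^Tg_k\le3L_kb_k.$$

With (2.7) this yields

$$\max\{q_k,q_{k+1}\}\le5L_ka_k\qquad(l\le k<r). \tag{2.11}$$

Here $5L_k\le5L_r<7J$. At the last iteration, $\|g_r\|^2\le L_rb_r+2Ja_r<3Ja_r$, so $q_r\le4Ja_r$.

Thus $q_k\le7Ja_k$ throughout the cycle, and $q_k\le7J\min\{a_{k-1},a_k\}$ for $k>l$. Summing (2.10) now gives $J\le7J\sum_{k=l}^r\omega_k$. □

Inequality (2.11) holds in every cycle, however it ends. For quadratics with exact steps, the constancy of $J_k$ corresponds to the error propagation formulas of Hestenes and Stiefel [13]. In that case $J_k=0$, the test never fires, and each epoch is a run of the linear method.

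## 3 Global convergence and complexity of the proposed method

Throughout this section, $C$ denotes an absolute constant whose value may change from line to line.

**Assumption 3.1.**

**A1.** The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

**A2.** The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$.

Since $\frac34a_k\le b_k\le L\|s_k\|^2=La_k^2\|p_k\|^2$, every iteration satisfies

$$1\le\tfrac43La_k\|p_k\|^2. \tag{3.1}$$

This gives the usual convergence statement for general functions.

**Theorem 3.1.** *Under Assumption 3.1, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* At the first iteration of an epoch, $\|p_k\|=1/\|g_k\|$. Then (2.4) and (3.1) give $\delta_k\ge3\|g_k\|^2/(20L)$. There are infinitely many epochs, and $\sum\delta_k<\infty$. □

From now on $f$ is convex. Let $f^*$ be its minimum value and $X^*$ its set of minimizers, and put

$$\varepsilon_k=f_k-f^*,\qquad R=\max_{x\in\mathcal L}\operatorname{dist}(x,X^*).$$

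We first study a single epoch. Let $n$ be its length, $E$ its initial error and $\Delta$ its decrease. Let $D$ be any bound on the distance of its iterates from $X^*$, and put

$$Q=LD^2/E,\qquad u=\Delta/E.$$

Then $Q\ge2$ and $0<u\le1$.

The *leading part* of the epoch consists of its iterations $k$ with $\varepsilon_k\ge E/3$. We write $N$ for their number and $P$ for the largest $\|p_k\|$ among them. The epoch is *successful* if the error at its end is less than $E/3$. In an unsuccessful epoch, $N=n$.

The next lemma uses a weighted sum of convexity inequalities, in the manner of [14, 19]. It needs no orthogonality between distant gradients.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds and $f$ is convex. Then $P\le CD/E$.*

*Proof.* Let $k$ belong to the leading part, and let its cycle start at $l$. Let $x^*$ be the point of $X^*$ nearest to $x_k$. Convexity, (2.8) and summation by parts give

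$$U_k\varepsilon_k+\sum_{j=l}^{k-1}U_j\delta_j=\sum_{j=l}^k\frac{\varepsilon_j}{q_j}\le\sum_{j=l}^k(p_{j-1}-p_j)^T(x_j-x^*)=-p_k^T(x_k-x^*)+\sum_{j=l}^{k-1}a_j\|p_j\|^2.$$

By (2.4) and (2.8), $a_j\|p_j\|^2\le\frac{25}4U_j\delta_j$. Hence

$$U_k\varepsilon_k\le Z_k,\qquad\text{where}\quad Z_k=DP+6\sum_{j=l}^{k-1}U_j\delta_j.$$

If $k+1$ belongs to the same cycle and to the leading part, then

$$Z_{k+1}=Z_k+6U_k\delta_k\le Z_k\Big(1+\frac{6\delta_k}{\varepsilon_k}\Big)\le Z_k\Big(\frac{\varepsilon_k}{\varepsilon_{k+1}}\Big)^6.$$

Since $Z_l=DP$, we get $Z_k\le3^6DP$ and $U_k\le3^7DP/E$ throughout the leading part. By (2.8), $P^2\le\frac54\,3^7DP/E$, which proves the claim. □

The following theorem makes no assumption on the Hessian. It shows that the accelerated order $\sqrt Q$ can be lost only through the defects (2.9).

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $f$ is convex. Let $m$ be the number of cycles that meet the leading part of an epoch. Then*

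$$N\le CQu,\qquad N^2\le CQu\,m,\qquad m\le1+7\sum\omega_k, \tag{3.2}$$

*where the sum runs over the leading part.*

*Proof.* Let $S$ be the sum of $a_k$ over the leading part. By (2.4), $S\le5uE$. Lemma 3.1 therefore gives $LP^2S\le CQu$. Summing (3.1) proves the first inequality.

Consider the portion of one cycle that lies in the leading part. Let it have $j$ iterations, with $a_k$ summing to $S'$. Apply the Cauchy–Schwarz inequality to its first $j-1$ iterations. By (2.11), (2.8) and $L_k\le L$,

$$(j-1)^2\le\sum q_k\cdot\sum\frac1{q_k}\le5LS'\cdot\tfrac43P^2.$$

Also $1\le\frac43LS'P^2$ by (3.1). Hence $j\le4P\sqrt{LS'}$. Summing over the $m$ cycles gives $N\le4P\sqrt{LmS}$, and the second inequality follows.

All of these cycles except possibly the last lie entirely in the leading part and are ended by the test. The third inequality thus follows from Lemma 2.2. □

To bound the defects, we assume that the Hessian varies in a controlled way.

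**Assumption 3.2.** The function $f$ is convex and twice continuously differentiable. There are constants $M,\rho\ge0$ such that, for all $x,w,v\in\mathbb R^n$, the function $\psi(t)=v^T\nabla^2f(x+tw)v$ is locally Lipschitz and

$$|\psi'(t)|\le\|w\|\big(M\psi(t)+\rho\|v\|^2\big)\quad\text{for almost all }t. \tag{3.3}$$

The case $\rho=0$ is quasi-self-concordance. The case $M=0$ is Lipschitz continuity of the Hessian.

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2,*

$$|\theta_k|\le M\|s_k\|a_k+\rho\|s_k\|^3. \tag{3.4}$$

*Moreover, if $h_k=\|s_{k-1}\|+\|s_k\|$ satisfies $Mh_k\le1$, then*

$$|A_k|\le5Mh_k\max\{a_{k-1},a_k\}+3\rho h_k^3. \tag{3.5}$$

*Proof.* Let $\varphi(t)=f(x_k+ts_k)$. Two integrations by parts give $\theta_k=3\int_0^1t(1-t)\varphi'''(t)\,dt$. Since $\int_0^1\varphi''=b_k$, condition (3.3) yields

$$|\theta_k|\le\tfrac34\|s_k\|\big(Mb_k+\rho\|s_k\|^2\big).$$

With (2.7) this proves (3.4).

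Write $h=h_k$. If $\|x'-x\|\le h$, then (3.3) and Gronwall's inequality give

$$\big|v^T(\nabla^2f(x')-\nabla^2f(x))v\big|\le2h\big(Mv^T\nabla^2f(x)v+\rho\|v\|^2\big),$$

because $e^z-1\le2z$ on $[0,1]$. Let $H_j$ be the mean of the Hessian on the segment $[x_j,x_{j+1}]$, so that $H_js_j=y_j$. Averaging the last inequality over the two segments, in both orders, we obtain

$$\pm(H_k-H_{k-1})\preceq W:=2h(MH_k+\rho I),\qquad H_k\preceq3H_{k-1}+2h\rho I.$$

Now $A_k=s_{k-1}^T(H_k-H_{k-1})s_k$. By polarization,

$$|A_k|\le\tfrac12\big(s_k^TWs_k+s_{k-1}^TWs_{k-1}\big)\le h\big(Mb_k+3Mb_{k-1}+3\rho h^2\big).$$

Inequality (3.5) follows from (2.7). □

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, put $\Omega=MD+(\rho D^3/E)^{1/2}$. Every unsuccessful epoch satisfies*

$$n\le C\Big\{\sqrt{Qu}+u\big(\sqrt{Q\Omega}+\sigma Q\big)\Big\}. \tag{3.6}$$

*Proof.* The whole epoch is its leading part. Take a cycle ended by the test, with $j$ iterations and with $a_k$ summing to $S'$. We claim that

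$$X:=\tau j+MPS'+(\rho P^3)^{1/2}S'\ge\tfrac1{100}. \tag{3.7}$$

We may assume $X<1$. Since $\|s_k\|\le Pa_k$, we then have $Mh_k\le MPS'<1$ within the cycle. By (2.5) and (3.4),

$$\sum|e_k|\le\tau j+MPS'+\rho P^3S'^2.$$

By (3.5) and $h_k\le P(a_{k-1}+a_k)$,

$$\sum\frac{|A_k|}{\max\{a_{k-1},a_k\}}\le\sum\Big\{5MP(a_{k-1}+a_k)+6\rho P^3(a_{k-1}+a_k)^2\Big\}\le10MPS'+12\rho P^3S'^2.$$

Lemma 2.2 now gives

$$\tfrac17\le2\tau j+12MPS'+14\rho P^3S'^2\le14X,$$

which proves (3.7).

Sum (3.7) over the first $m-1$ cycles of the epoch. We have $\tau n=\sigma n+1$, $\sum a_k\le5uE$ and $P\le CD/E$. Hence $m\le C(1+\sigma n+\Omega u)$. Theorem 3.2 then gives

$$n^2\le CQu\,(1+\sigma n+\Omega u).$$

Solving this quadratic inequality for $n$ proves (3.6). □

It remains to show that the doubling rule wastes only a constant factor. Let $E_i$ be the error at the start of epoch $i$.

**Lemma 3.4.** *Let $\nu\ge1$ be a nonincreasing function on $(0,\varepsilon_0]$. Suppose that every unsuccessful epoch satisfies $n_i\le\nu(E_i)\sqrt{\Delta_i/E_i}$. Then, for $0<t<\varepsilon_0$, the epochs with $t<E_i\le3t$ contain at most $C\nu(t)$ iterations.*

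*Proof.* If epoch $i-1$ is successful, then $\Delta_{i-1}>2E_i\ge2\Delta_i$, so $n_{i+1}=n_i$. Therefore $n_{i+1}=2n_i$ implies that epoch $i-1$ is unsuccessful, and then

$$n_{i+1}\le4n_{i-1}\le4\nu(E_{i-1}).$$

By induction, $n_i\le4\nu(E_i)$ for all $i$. A successful epoch has $\Delta_i/E_i>2/3$. Thus every epoch satisfies $n_i\le5\nu(E_i)\sqrt{\Delta_i/E_i}$.

For the epochs with $t<E_i\le3t$, it follows that

$$n_i\le4\nu(t),\qquad n_i\le5\nu(t)\sqrt{\Delta_i/t},\qquad \Delta_i\le3t.$$

Those with a given length $n$ are consecutive; let there be $c$ of them. By Step 4, each one other than the first and the last has $\Delta_i\le\Delta_{i-1}/2$. If $c\ge2$, the next-to-last one therefore has $\Delta_i\le3t\,2^{-(c-2)}$. Hence

$$c\le2+2\log_2\frac{9\nu(t)}n,$$

and this also holds for $c=1$. Multiplying by $n$ and summing over the powers of two $n\le4\nu(t)$ gives $C\nu(t)$. □

Let $K(\varepsilon)$ be the first $k$ with $f_k-f^*\le\varepsilon$. We can now prove the main result.

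**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, Algorithm 2.1 satisfies, for all $k\ge1$,*

$$f_k-f^*\le C\left\{\frac{LR^2(1+MR)}{k^2}+\frac{(L^2\rho R^7)^{1/3}}{k^{4/3}}+\frac{\sigma LR^2}{k}\right\}. \tag{3.8}$$

*If $f$ is convex and only Assumption 3.1 holds, then $f_k-f^*\le CLR^2/k$.*

*Proof.* Take $D=R$ in every epoch. Since $u\le\sqrt u$, Lemma 3.3 shows that Lemma 3.4 applies with

$$\nu(t)=C\left\{\Big(\frac{LR^2(1+MR)}t\Big)^{1/2}+\Big(\frac{LR^2}t\Big)^{1/2}\Big(\frac{\rho R^3}t\Big)^{1/4}+\frac{\sigma LR^2}t\right\}.$$

Let $0<\varepsilon<\varepsilon_0$. All iterations before $K(\varepsilon)$ belong to epochs with $E_i>\varepsilon$. Apply Lemma 3.4 to each $t=3^j\varepsilon<\varepsilon_0$ with $j\ge0$. Since $\nu(3^j\varepsilon)\le3^{-j/2}\nu(\varepsilon)$, we get $K(\varepsilon)\le C\nu(\varepsilon)$.

Letting $\varepsilon$ increase to $\varepsilon_k$ gives $k\le C\nu(\varepsilon_k)$. One of the three terms of $\nu(\varepsilon_k)$ is therefore at least $k/C$, which yields (3.8).

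For the last statement, use the first inequality of (3.2) and repeat the argument with $\nu(t)=CLR^2/t$. □

Finally, suppose that $f$ has quadratic growth:

$$f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2\quad\text{for all }x\in\mathcal L, \tag{3.9}$$

with $\mu>0$. This holds when $f$ is strongly convex with modulus $\mu$. Put $\kappa=L/\mu$.

**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.2 and condition (3.9) hold. Let $0<\varepsilon<\varepsilon_0$ and $\ell=\lceil\log_3(\varepsilon_0/\varepsilon)\rceil$.*

(i) *Algorithm 2.1 satisfies*

$$K(\varepsilon)\le C\min\Big\{\kappa,\ \sqrt{\kappa\big(1+MR+\sqrt{\rho R/\mu}\big)}+\sigma\kappa\Big\}\,\ell.$$

*The bound $C\kappa\ell$ needs only convexity in place of Assumption 3.2.*

(ii) *If instead all epochs have one fixed length $n$, then*

$$K(\varepsilon)\le C\Big\{\Big(n+\frac\kappa n+\sigma\kappa\Big)\ell+\sqrt{\kappa\Omega_0}\Big\},$$

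*where $\Omega_0=MR_0+\sqrt{\rho R_0/\mu}$ and $R_0=\sqrt{2\varepsilon_0/\mu}$.*

*Proof.* In an epoch with initial error $E$, take $D=\min\{R,\sqrt{2E/\mu}\}$. Then $Q\le2\kappa$ and $\Omega\le MD+\sqrt{2\rho D/\mu}$.

(i) By (3.2) and (3.6), Lemma 3.4 applies with $\nu$ equal to a constant multiple of the displayed minimum. Sum over $t=3^j\varepsilon$ for $0\le j<\ell$.

(ii) Lemma 3.3 does not depend on how the lengths are chosen. Since $C\sqrt{Qu}\le n/2+C^2Qu/(2n)$, it gives

$$n\le Cu\big(\kappa/n+\sigma\kappa+\sqrt{\kappa\Omega}\big)$$

for every unsuccessful epoch.

Consider the epochs with $3^{-j-1}\varepsilon_0<E\le3^{-j}\varepsilon_0$. At most one of them is successful, their values of $u$ sum to at most $3$, and they have $\Omega\le C3^{-j/4}\Omega_0$. So they contain at most

$$C\big(n+\kappa/n+\sigma\kappa+3^{-j/8}\sqrt{\kappa\Omega_0}\big)$$

iterations. Summing over $0\le j<\ell$ completes the proof. □

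If $n$ is of order $\sqrt\kappa$ and $\sigma=O(\kappa^{-1/2})$, part (ii) gives $O(\sqrt\kappa\,\ell+\sqrt{\kappa\Omega_0})$ iterations. The variation of the Hessian then costs only an additive term.

## 4 Examples and the cost of the line search

In this section $\sigma=0$.

**Logistic regression.** Let

$$f(x)=\frac1T\sum_{j=1}^T\log\big(1+e^{-c_j^Tx}\big)+\frac\mu2\|x\|^2,\qquad\|c_j\|\le1,\quad\mu\ge0.$$

The third derivative of the scalar loss is bounded in absolute value by its second derivative [2]. Hence (3.3) holds with $M=1$ and $\rho=0$, and we may take $L=\frac14+\mu$.

Suppose that the unregularized loss has bounded level sets and that $x_0=0$. Then $R$ is bounded independently of $\mu$. The error is $O(k^{-2})$ for $\mu=0$. For $\mu>0$, we have $K(\varepsilon)\le C\sqrt{\kappa(1+R)}\,\ell$.

**Bounded fourth derivatives.** Let $f$ be convex, satisfy Assumption 3.1, and have fourth derivative bounded in norm by $B>0$ on $\mathbb R^n$. The function $\psi$ in (3.3) is nonnegative and satisfies $|\psi''|\le B\|w\|^2\|v\|^2$. Hence $|\psi'|\le\|w\|\|v\|\sqrt{2B\psi}$.

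Thus (3.3) holds for every $M>0$, with $\rho=B/(2M)$. The algorithm does not use $M$, so we may choose $MR=(BR^4/\varepsilon)^{1/3}$ in the proof of Theorem 3.3. This gives $K(\varepsilon)=O(\varepsilon^{-2/3})$, that is, an error $O(k^{-3/2})$.

**Quadratic functions.** Here $M=\rho=0$. For each $k$, the Chebyshev bound for the linear method is attained by some quadratic and starting point [10]. With $\kappa=4k^2$, every method (1.2)–(1.3) then has $\varepsilon_k\ge\varepsilon_0/3\ge LR^2/(24k^2)$. So (3.8) is sharp up to a constant when $\rho=0$ and $MR$ is bounded.

**Cost of the line search.** Let $f$ be convex and satisfy Assumption 3.1. Call an unacceptable trial step *short* if it has $\delta\ge a/5$ and $e>0$, and *long* otherwise. The zero step counts as short. Double the trial step until it is acceptable or long, and then bisect. Doubling stops at the latest when the trial point leaves $\mathcal L$.

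Put $\tau'=\min\{\tau,1/4\}$. We show that a short step and a larger long step give points at least $\tau'/(2L\|p_k\|)$ apart. Note that $e$ changes by at most $L\|p_k\|$ per unit distance, and that a short step has $e>\tau'$.

- If the long step has $e\le0$, the claim follows at once.
- Otherwise the long step has $\delta<a/5$. Convexity gives $e<1/5$, so its length is at least $4/(5L\|p_k\|)$. The short step has $\delta\ge a/4$, by convexity if $e>1/4$ and by the failure of (2.5) if $e\le1/4$. Since $f$ decreases between the two points, the short step has at most $4/5$ of the length of the long one. The claim follows.

While $\varepsilon_k>\varepsilon$, all gradients so far have norm at least $\varepsilon/R$, so (2.7) and (2.8) give $\|p_k\|^2\le2nR^2/\varepsilon^2$. Starting from a trial step of unit length, one line search therefore uses a number of evaluations that is logarithmic in $n$, $1/\varepsilon$ and the problem constants.

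## 5 Conclusion

A two-term conjugate gradient method with sufficiently accurate strong Wolfe steps attains accelerated rates from any starting point on smooth quasi-self-concordant functions with bounded level sets. It also improves on the steepest descent order for convex functions with a Lipschitz Hessian. Secant information decides when to restart and how accurately to search, and identity (2.10) bounds the number of restarts by the change of the Hessian along the path.

The absolute constants in our proofs are large, and we have not tested the method numerically. We do not know whether the dependence on $MR$ or the exponent $4/3$ is optimal. Our theorems concern the rule (2.6); whether the parameters of [18] themselves admit bounds of the same order is left open.

## References

[1] T. Alamo, P. Krupa and D. Limon, Restart FISTA with global linear convergence, *Proceedings of the European Control Conference*, 2019.

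[2] F. Bach, Self-concordant analysis for logistic regression, *Electronic Journal of Statistics*, **4** (2010), 384–414.

[3] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM Journal on Numerical Analysis*, **9** (1972), 248–259.

[4] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Applied Mathematics and Optimization*, **43** (2001), 87–101.

[5] Y.H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM Journal on Optimization*, **10** (1999), 177–182.

[6] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[7] N. Doikov, Minimizing quasi-self-concordant functions by gradient regularization of Newton method, arXiv:2308.14742.

[8] J.A. Ford and I.A. Moghrabi, Multi-step quasi-Newton methods for optimization, *Journal of Computational and Applied Mathematics*, **50** (1994), 305–323.

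[9] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[10] A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numerische Mathematik*, **33** (1979), 181–193.

[11] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM Journal on Optimization*, **16** (2005), 170–192.

[12] C. He and S. Zhang, Heavy-ball method under randomized schedules, arXiv:2609.09743.

[13] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *Journal of Research of the National Bureau of Standards*, **49** (1952), 409–436.

[14] S. Karimi and S. Vavasis, Detecting and correcting the loss of independence in nonlinear conjugate gradient, arXiv:1202.1479.

[15] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

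[16] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[17] J. Ma and J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656.

[18] Y. Narushima and H. Yabe, Conjugate gradient methods based on secant conditions that generate descent search directions for unconstrained optimization, *Journal of Computational and Applied Mathematics*, **236** (2012), 4303–4317.

[19] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[21] A. Neumaier, M. Kimiaei and B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, *Numerical Algorithms*, **97** (2024).

[22] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Mathematical Programming*, **12** (1977), 241–254.

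[23] R.B. Schnabel, Quasi-Newton methods using multiple secant equations, Technical Report CU-CS-247-83, University of Colorado, 1983.

[24] J.Z. Zhang, N.Y. Deng and L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *Journal of Optimization Theory and Applications*, **102** (1999), 147–167.

[25] *Heavy-ball acceleration beyond quadratics via Verlet energies*, arXiv:2612.10227.
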